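# Tempering Counts the Clusters: Variational Bayesian Federated Learning with an Unknown Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustered Bayesian federated learning asks the server to know the number of clusters and to solve a nonconvex problem. We study a convex alternative: keep the pFedBayes objective and its KL weight $\zeta>1$, but let the prior take any shape. In a Gaussian linear model, if a parameter takes $K$ values across the client population, its learned prior has at most $K$ atoms. This holds for every $\zeta>1$, with no penalty on the number of atoms and no separation between the values. With $N$ clients, the conclusion fails with probability at most $N^{1-\zeta+o(1)}$ per parameter, and the exponent is sharp. On a bounded parameter set, the atom count is consistent for every finite mixture if and only if $\zeta\to1$ and $\sqrt N(\zeta-1)\to\infty$. For a joint prior on several parameters the bound can fail, but a dimension-free separation of optimal order gives exact recovery. We also treat smooth identifiable nonlinear models.

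## 1 Introduction

Personalized federated learning fits one model per client while letting clients with little data borrow from each other. Zhang et al. [1] do this by learning a prior. In their method pFedBayes, each client minimizes its expected negative log-likelihood plus $\zeta$ times its KL divergence from a Gaussian prior chosen by the server. Their variant cFedBayes uses $K$ such priors. The number $K$ must be supplied, since adding priors can only lower the objective. They leave open the case of unknown $K$ and its combination with sparsity.

One could let the prior be an arbitrary distribution and count its atoms. For $\zeta=1$ this is the nonparametric maximum likelihood estimator (NPMLE), and it fails: a single cluster is split whenever its sample variance exceeds the noise variance.

We show that any $\zeta>1$ changes this behavior. The weight that [1] uses to balance personalization against aggregation also performs model selection.

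### 1.1 Main Contributions

We first prove an exact structure theorem. For a scalar mixture of $K$ Gaussians with variances below $\zeta$, the optimal prior has at most $K$ atoms, however much the components overlap (Theorem 1).

Then we show that this bound survives perturbation, uniformly over the cluster locations (Theorem 2). For a mean-field prior, it follows that shared parameters are pooled exactly and no parameter receives a spurious cluster. With $N^\gamma$ parameters, the threshold is $\zeta=1+\gamma$ (Theorem 3). We also determine exactly which sequences of weights estimate $K$ consistently (Theorem 4).

Next, we consider a joint prior. Three clusters in the plane can produce four atoms (Theorem 5). Separation of order $\sqrt{\zeta\log K}$ between balanced clusters restores exact recovery in every dimension (Theorem 6).

Finally, we extend the scalar result and the separated result to nonlinear regression (Theorem 7).

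### 1.2 Related Works

*Clustered federated learning* methods take $K$ as an input [1], [2], split clusters by a threshold rule [3], or infer $K$ under local conditions on EM [4].

*Order selection for mixtures* can be done consistently by penalizing nonconvex likelihood fits [5], [6] or moment determinants [7]. Dirichlet process mixtures are inconsistent for $K$ [8]. Coarsened posteriors [9] raise the whole mixture likelihood to a power, whereas here the power acts inside the mixture.

*The NPMLE* has at most $N$ atoms [10], and $O(\log N)$ atoms for scalar sub-Gaussian mixtures [11]. Han, Shen and Wu [12] recently showed that the count is bounded in probability for a fixed finite mixture. We show that tempering gives the exact count.

*Sparse deconvolution* provides the closest convex results. Least squares with a total-variation penalty recovers the support under a nondegeneracy condition when the noise and penalty are small [13]. In one dimension that condition can hold without separation [14], and [15] applies the approach to mixtures. Our proof of Theorem 4 follows this certificate strategy. Theorem 1(a) is not perturbative and holds along the whole regularization path.

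*Rate–distortion theory* studies the same variational problem [16], as does convex exemplar clustering [17]. Rose [16] showed that the solution is discrete when the Shannon lower bound is not tight. Our zero count combines two existing tools. One is variation diminishing [18], used to bound support sizes in [19]. The other is the heat-flow induction for Gaussian mixtures in [20]. Our planar example parallels a known example on the modes of mixtures [21].

## 2 Problem Formulation

Each of $N$ clients holds a set $\mathcal S_i$ of $n$ samples from $y=f_{\theta_i}(x)+\varepsilon$, where $\theta_i\in\mathbb R^T$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$. The bilevel problem of [1] is
$$
\min_w\frac1N\sum_{i=1}^NF_i(w),\qquad F_i(w)=\min_q\Big\{-\mathbb E_q\log p_\theta(\mathcal S_i)+\zeta\,\mathrm{KL}(q\|w)\Big\}.\tag{1}
$$
We drop the requirement that $q$ and $w$ be Gaussian. The Gibbs variational principle gives
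$$
q^i(d\theta)\propto p_\theta(\mathcal S_i)^{1/\zeta}w(d\theta),\qquad F_i(w)=-\zeta\log\int p_\theta(\mathcal S_i)^{1/\zeta}w(d\theta).\tag{2}
$$

Until Section 6 we use the *linear model*: $f_\theta(x)=\langle\theta,\varphi(x)\rangle$, with $\sum_j\varphi(x_j)\varphi(x_j)^\top=nI$ on each client. We measure parameters in units of $\sigma/\sqrt n$. The local least-squares estimates are then independent vectors $z_i\sim\mathcal N(\theta_i,I)$, and $p_\theta(\mathcal S_i)\propto e^{-|z_i-\theta|^2/2}$.

Let $\phi_v$ be the density of $\mathcal N(0,vI)$, and put $g_w=w*\phi_\zeta$. For a law $P$ with finite second moment, call a probability measure $w$ *optimal for $P$* if it maximizes $\int\log g_w\,dP$. Problem (1) is the case where $P$ is the empirical law $P_N$ of the $z_i$. If $w$ must be a product measure (a *mean-field prior*), then (1) splits into $T$ scalar convex problems and each $q^i$ is a product.

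A maximizer exists by vague compactness and Fatou's lemma. Define
$$
D(\theta)=\int\frac{\phi_\zeta(z-\theta)}{g_w(z)}\,P(dz).\tag{3}
$$
The standard first-order criterion [10] is
$$
w\text{ is optimal}\iff D\le1\text{ everywhere},\quad\text{and then }D=1\text{ on }\operatorname{supp}w.\tag{4}
$$
If priors are confined to a compact set, (4) holds on that set. Strict concavity of the logarithm shows that all optimal priors have the same $D$, and that the optimum is unique if $P$ has a positive density.

A one-atom optimum must sit at the mean $\bar z$ of $P$. For $w=\delta_{\bar z}$,
$$
D(\bar z+\zeta t)=e^{-\zeta|t|^2/2}\int e^{\langle t,z-\bar z\rangle}P(dz).\tag{5}
$$
We write $\#w$ for the number of support points of $w$.

## 3 The Learned Prior of a Client Population

This section gives the two lemmas behind all our results. Deferred proofs are in the appendices.

**Assumption 1.** $P=\sum_{k=1}^K\pi_kP_k$ with $\pi_k\ge\pi_0$. There are centers $\mu_k$ and constants $A\ge1$, $\kappa\in(0,1)$ such that
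$$
\int e^{\langle t,z-\mu_k\rangle}P_k(dz)\le Ae^{\kappa\zeta|t|^2/2}\quad\text{for all }t\text{ and }k.
$$

Put $\Lambda=\log(2A/\pi_0)$ and $\Delta=\min_{k\ne l}|\mu_k-\mu_l|$. Let $D_k$ be the contribution of $\pi_kP_k$ to (3).

**Lemma 1.** *Let Assumption 1 hold in any dimension, and let $w$ be optimal. There are constants $c,C>0$, depending only on $\kappa$, such that*
$$
D_k(\theta)\le\exp\big(C\Lambda-c|\theta-\mu_k|^2/\zeta\big).
$$
*The closed balls of radius $R=C\sqrt{\zeta\Lambda}$ about the centers cover $\operatorname{supp}w$, and each has $w$-mass at least $e^{-\Lambda}$.*

For a signed measure $\nu$ on $\mathbb R$, let $\mathrm{SC}(\nu)$ be the least degree of a nonzero real polynomial $Q$ with $Q\nu\ge0$. This bounds how often $\nu$ changes sign.

**Lemma 2.** *On $\mathbb R$, let $P=\sum_{k=1}^K\pi_k\mathcal N(\mu_k,v_k)$ with $\pi_k>0$ and $0\le v_k<\zeta$. Let $w$ be any nonzero finite positive measure with compact support. Neither measure need have mass one. Then $\mathrm{SC}(P-g_w)\le2K$, and $1-D$ has at most $2K$ real zeros counted with multiplicity.*

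**Theorem 1.** *Let $P=\sum_{k=1}^K\pi_k\mathcal N(\mu_k,v_k)$ be a law on $\mathbb R$, let $\zeta>\max_kv_k$, and let $w$ be optimal.*

*(a) $\#w\le K$.*

*(b) There is an absolute constant $c_0\in(0,1)$ such that $\#w=K$ if all $v_k=1$, all $\pi_k\ge\pi_0$, and*
$$
\zeta-1\le\big(c_0\pi_0\min\{1,\Delta\}\big)^{2K-1}.\tag{6}
$$

*Proof of (a).* Lemma 1 shows that $w$ has compact support. By (4), each support point is a zero of the nonnegative analytic function $1-D$, so it has multiplicity at least two. Lemma 2 completes the proof. ∎

**Remark 1.** Part (a) allows heterogeneity within clusters. If cluster $k$ draws its parameters from $\mathcal N(\mu_k,\tau_k^2)$, then $v_k=1+\tau_k^2$.

The condition on $\zeta$ is sharp. For $P=G*\phi_1$ and $\zeta<1$, the optimum is $G*\phi_{1-\zeta}$, which has a density. At $\zeta=1$ the optimum is $G$, but $D\equiv1$, so every point is on the verge of becoming an atom.

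**Remark 2.** Optimal priors are the optimal reproduction laws for squared-error distortion at slope $-1/(2\zeta)$. Theorem 1 therefore reduces the rate–distortion curve of a $K$-component Gaussian location mixture, beyond the range of the Shannon lower bound, to an optimization over $2K-1$ numbers.

## 4 Sparse and Clustered Personalization with Mean-Field Priors

### 4.1 Theoretical Analysis

Lemma 2 counts multiplicities, so it also controls degenerate configurations in which an atom is about to split or appear. This makes the following deterministic result uniform over the centers.

**Theorem 2.** *Given $\pi_0,A,\kappa$, there is $\eta>0$ with the following property. Let Assumption 1 hold on $\mathbb R$. Suppose that, under each $P_k$, the law of $(z-\mu_k)/\sqrt\zeta$ is within Lévy distance $\eta$ of $\mathcal N(0,v_k/\zeta)$ for some $v_k\in[0,\kappa\zeta]$. Then every optimal prior satisfies $\#w\le K$.*

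*For fixed $\zeta$, one can choose $\eta$ so that also $\#w=K$ whenever all $v_k=1$ and (6) holds.*

Taking $v_k=0$ removes any Gaussian requirement. If each cluster is sub-Gaussian with variance proxy $v$, then $\#w\le K$ once $\zeta\ge C(\pi_0)v$.

We now apply Theorem 2 to the linear model. Let $\hat K_m$ be the number of atoms in the $m$-th factor of an optimal mean-field prior.

**Assumption 2.** For each $m\le T$, the numbers $\theta_{1,m},\dots,\theta_{N,m}$ take $K_m$ distinct values, each at least $\pi_0N$ times.

Different coordinates may partition the clients differently.

**Theorem 3.** *Let Assumption 2 hold.*

*(a) For $1<q<\zeta$ there is $C=C(\pi_0,\zeta,q)$ such that, with probability at least $1-CTN^{1-q}$,*
$$
\hat K_m\le K_m\quad\text{for all }m\le T.
$$
*On this event, equality holds for every coordinate whose values satisfy (6) or are at least $C$ apart.*

*(b) Suppose at least $N^\gamma$ coordinates have $K_m=1$, and $1\le\zeta<1+\gamma$. Then, with probability tending to one, one of them has $\hat K_m>1$.*

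**Remark 3.** If $K_m=1$, part (a) says that every client's posterior for coordinate $m$ is the point mass at the pooled mean. Thus personalization is exactly sparse: it occurs only in coordinates where clients differ. For the value $\zeta=10$ used in [1], the guarantee asymptotically covers $N^\gamma$ parameters for every $\gamma<9$.

A fixed $\zeta$ merges clusters that are close enough. The next theorem identifies the weights that resolve every finite mixture. As in [1], the parameters are bounded.

**Theorem 4.** *Let $z_1,\dots,z_N$ be i.i.d. from $G*\phi_1$ on $\mathbb R$. Let $\hat w$ be optimal for $P_N$ among priors on $[-B,B]$, with a deterministic weight $\zeta_N\ge1$. Then $\Pr(\#\hat w=\#G)\to1$ for every finitely supported $G$ in $(-B,B)$ if and only if*
$$
\zeta_N\to1\quad\text{and}\quad\sqrt N(\zeta_N-1)\to\infty.
$$
*In that case the atoms and weights of $\hat w$ are within $O_P(\zeta_N-1)$ of those of $G$.*

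**Remark 4.** After a uniformly random rotation of the features, $K$ distinct vectors in $\mathbb R^T$ almost surely have $K$ distinct values in every coordinate. Theorem 4 therefore recovers the number of client clusters in any fixed dimension, with no separation condition and no upper bound on $K$.

### 4.2 Algorithm

The linear model needs one round of communication.

1. Client $i$ uploads $z_i$.
2. For each $m$, the server computes the ordinary NPMLE of $(z_{i,m}/\sqrt\zeta)_{i\le N}$ and multiplies its atoms by $\sqrt\zeta$.
3. The server broadcasts the product prior, and each client applies (2).

Any NPMLE solver can perform step 2. Certified computation of the atom count is studied in [22]. Alternating minimization of (1) gives $w\leftarrow N^{-1}\sum_iq^i$ in each coordinate, which is the Blahut–Arimoto iteration. Our theorems concern the exact optimum.

## 5 Clustered Federated Learning with a Joint Prior

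The scalar structure in Theorem 1 is essential.

**Theorem 5.** *For every $\zeta>1$, there is a mixture of three Gaussians in $\mathbb R^2$, each with identity covariance, whose optimal prior has at least four support points.*

Separation removes this obstruction in every dimension.

**Theorem 6.** *There are constants $c,C>0$, depending only on $\kappa$, such that the following holds. Let Assumption 1 hold with $A=1$ and $\Delta^2\ge C\zeta\log(2/\pi_0)$. Then every optimal prior has exactly $K$ atoms $\hat\mu_k$, with weights $\omega_k$, and*
$$
|\omega_k-\pi_k|+|\hat\mu_k-\mu_k|/\sqrt\zeta\le e^{-c\Delta^2/\zeta}.
$$
*In the linear model, suppose the clients form $K$ groups with a common parameter in each, and every group has at least $\pi_0N\ge2$ members. Let $\zeta\ge C'(1+T/\log(\pi_0N))$, where $C'$ is an absolute constant. Then, with probability at least $1-K/(\pi_0N)$, $P_N$ satisfies Assumption 1 with $A=1$, $\kappa=1/2$, and $\mu_k$ equal to the group averages of the $z_i$.*

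Up to an exponentially small error, the atoms are thus the estimates of a server that knows the partition.

**Remark 5.** The logarithm is necessary. Let $P$ be uniform on $ae_1,\dots,ae_K\in\mathbb R^K$. If $\sum_kx_k=0$, then
$$
\frac1K\sum_ke^{x_k}\le\min\Big\{e^{|x|},\,1+\frac{|x|^2e^{|x|}}{2K}\Big\}\le e^{2|x|^2/\log K},
$$
as one sees by splitting at $|x|=\frac12\log K$. By (4) and (5), a single atom is optimal whenever $\Delta^2=2a^2\le\frac12\zeta\log K$.

## 6 Nonlinear Models

**Assumption 3.** Parameters and priors are confined to a compact convex set $\Theta\subset\mathbb R^T$. The inputs are i.i.d. with a common law. The map $\theta\mapsto f_\theta(x)$ is smooth, and it and each of its derivatives are bounded uniformly in $(\theta,x)$. Moreover, $\|f_\theta-f_{\theta'}\|_{L^2}\ge c|\theta-\theta'|$ for some $c>0$.

**Theorem 7.** *Let Assumption 3 hold. Fix $\zeta>1$, $\pi_0>0$ and a compact set $\Theta_0$ in the interior of $\Theta$. There are $n_0$ and $C$ with the following property. Let $n\ge n_0$, and let clients draw their parameters independently from $\sum_{k=1}^K\pi_k\delta_{\mu_k}$, where $\pi_k\ge\pi_0$ and $\mu_k\in\Theta_0$. Almost surely, for all large $N$, every solution $w$ of (1) satisfies:*

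*(a) $\#w\le K$ if $T=1$;*

*(b) $\#w=K$, for any $T$, if $\Delta\ge C/\sqrt n$.*

The local sample size $n$ stays fixed as $N$ grows, so individual clients need not be classified correctly.

## 7 Conclusions

Once the prior may take any shape, the KL weight in variational federated learning selects the number of clusters. With a mean-field prior it also selects which parameters to share. This answers the question of unknown $K$ in [1] for the models above.

The results have limits. The constants in Theorems 2, 3 and 7 come from compactness and are not explicit. Assumption 3 excludes ReLU and overparameterized networks. The sparsity we obtain concerns differences between clients and does not set weights to zero. We report no experiments. It remains open whether the constant in Theorem 3 can be polynomial in $1/\pi_0$.

## Appendix A: Proof of Lemmas

Rescaling by $\sqrt\zeta$ lets us take $\zeta=1$ whenever convenient. Constants $c,C$ may change from line to line.

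### A.1 Proof of Lemma 1

Take $\zeta=1$, fix $k$, and translate so that $\mu_k=0$. Put $F(z)=\int e^{\langle z,s\rangle-|s|^2/2}w(ds)$. Then
$$
D_k(\theta)=\pi_k\int\frac{e^{\langle z,\theta\rangle-|\theta|^2/2}}{F(z)}\,P_k(dz).
$$
Since $D_k(0)\le1$, Jensen's inequality and Assumption 1 give
$$
\pi_k\le\int F\,dP_k\le A\int e^{-(1-\kappa)|s|^2/2}w(ds).
$$
Let $R_0^2=2\Lambda/(1-\kappa)$. The region $|s|>R_0$ contributes at most $\pi_0/2$ to the right side. Hence $w\{|s|\le R_0\}\ge e^{-\Lambda}$.

Let $\bar s$ be the mean of $w$ conditioned on this ball. Jensen's inequality gives $F(z)\ge\exp(-\Lambda-R_0^2/2+\langle z,\bar s\rangle)$. Therefore
$$
D_k(\theta)\le A\exp\Big(\Lambda+\frac{R_0^2+\kappa|\theta-\bar s|^2-|\theta|^2}{2}\Big)\le\exp\Big(C\Lambda-\frac{1-\kappa}4|\theta|^2\Big).
$$
At a support point of $w$, some $D_k$ is at least $1/K\ge e^{-\Lambda}$. That point is then within $C\sqrt\Lambda$ of $\mu_k$. ∎

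### A.2 Proof of Lemma 2

Let $Z(\cdot)$ count real zeros with multiplicity. We first prove the classical variation-diminishing inequality. If $\nu\ne0$ and $|\nu|*\phi_v$ is finite everywhere, then
$$
\mathrm{SC}(\nu*\phi_v)\le Z(\nu*\phi_v)\le\mathrm{SC}(\nu).\tag{7}
$$
For the first inequality, take a polynomial with a simple root at each sign change.

For the second, note that $\nu*\phi_v$ has as many zeros as $L(t)=\int e^{tz-z^2/(2v)}\nu(dz)$. Let $Q$ attain $\mathrm{SC}(\nu)$. By minimality its roots are real. The function
$$
Q(d/dt)L=\int e^{tz-z^2/(2v)}Q(z)\,\nu(dz)
$$
is either strictly positive or identically zero. Apply the factors $d/dt-a$ of $Q(d/dt)$ one at a time. By Rolle's theorem, each lowers $Z$ by at most one. The last nonzero function in this sequence is either a multiple of $Q(d/dt)L$ or a multiple of some $e^{at}$. It has no zeros, which proves (7).

Multiplying $Q$ by $(z-\mu)^2$ also shows that
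$$
\mathrm{SC}(\nu+a\delta_\mu)\le\mathrm{SC}(\nu)+2.\tag{8}
$$

Order the variances so that $v_1\ge\dots\ge v_K\ge v_{K+1}:=0$. Start from $-w*\phi_{\zeta-v_1}$, for which $\mathrm{SC}=0$. For $k=1,\dots,K$, add $\pi_k\delta_{\mu_k}$ and then convolve with $\mathcal N(0,v_k-v_{k+1})$. The result is $P-g_w$, so (7) and (8) give $\mathrm{SC}(P-g_w)\le2K$.

This measure is nonzero, because $g_w$ has heavier tails than $P$. Put $\nu=(P-g_w)/g_w$. Then $\mathrm{SC}(\nu)\le2K$ and
$$
D-1=\nu*\phi_\zeta.
$$
Since $w$ has compact support, the integrand in (3) is at most $Ce^{C|z|}$ for each $\theta$. Thus $|\nu|*\phi_\zeta\le D+1<\infty$, and (7) applies. ∎

## Appendix B: Proof of Theorems

### B.1 Proof of Theorem 1(b)

Write $P=G*\phi_1$ and $\epsilon=\zeta-1$. Optimality and joint convexity of KL give
$$
\mathrm{KL}(P\|g_w)\le\mathrm{KL}(G*\phi_1\|G*\phi_\zeta)\le\mathrm{KL}(\phi_1\|\phi_\zeta)\le\epsilon^2/4.
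$$
The same bound holds for $\mathrm{KL}(w*\phi_1\|g_w)$. Pinsker's inequality gives $\|(G-w)*\phi_1\|_1\le\sqrt2\,\epsilon$. Hence $E(t)=\int e^{itx}(G-w)(dx)$ satisfies $|E|\le3\epsilon$ on $[-1,1]$.

Suppose $\#w<K$. Then some $\mu_k$ is at distance at least $\Delta/2$ from every atom of $w$. With $L=8/(\pi_0\min\{1,\Delta\})$,
$$
\Big|\frac1{2L}\int_{-L}^Le^{-it\mu_k}E(t)\,dt\Big|\ge\pi_0-\frac4{L\Delta}\ge\frac{\pi_0}2.
$$
Turán's lemma [23] says that a linear combination $E$ of $j$ exponentials $e^{itx}$, with real frequencies $x$, satisfies $\sup_{[-L,L]}|E|\le(CL)^{j-1}\sup_{[-1,1]}|E|$. Here $j\le2K-1$, so $\pi_0/2\le3\epsilon(CL)^{2K-2}$. This contradicts (6) for small $c_0$. ∎

### B.2 Proof of Theorem 2

Rescale so that the kernel variance is one. Suppose either claim fails along a sequence $(P^j,w^j)$ with $\eta_j\to0$. Since $K\le1/\pi_0$, we can pass to a subsequence on which $K$ is fixed, the weights and variances converge, and every $\mu_k^j-\mu_l^j$ converges in $[-\infty,\infty]$.

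Put $k$ and $l$ in the same *block* if this last limit is finite. By Lemma 1, for large $j$ each support point of $w^j$ is within $R$ of the centers of exactly one block. If $\#w^j>K$, choose a block $\mathcal B$ with more than $|\mathcal B|$ support points. If $\#w^j<K$, choose one with fewer. We may assume that $\mathcal B$ is fixed.

Translate so that the centers in $\mathcal B$ converge. The part of $w^j$ belonging to $\mathcal B$ lies in a fixed compact interval and has mass at least $e^{-\Lambda}$. Along a subsequence it converges weakly to a nonzero measure $\rho$. The rest of $w^j$ escapes to infinity, so $g_{w^j}\to g_\rho$ locally uniformly.

For $k\notin\mathcal B$, Lemma 1 gives $D_k^j\to0$. For $k\in\mathcal B$ and fixed $\theta$, the integrands in (3) converge locally uniformly and are bounded by $Ce^{C|z|}$. Assumption 1 makes them uniformly integrable. Hence $D^j\to D$ pointwise, where $D$ is the function (3) for $\rho$ and the limiting mixture
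$$
P_{\mathcal B}=\sum_{k\in\mathcal B}\pi_k\mathcal N(\mu_k,v_k).
$$
Each $D^j$ is entire, with $|D^j(x+iy)|\le e^{y^2/2}D^j(x)\le e^{y^2/2}$. By Vitali's theorem, the convergence is locally uniform on $\mathbb C$.

In the first case, each $1-D^j$ has at least $2|\mathcal B|+2$ zeros in a fixed compact interval, counted with multiplicity. By Hurwitz's theorem, $1-D$ has at least as many real zeros or vanishes identically. This contradicts Lemma 2.

In the second case, $\#\rho<|\mathcal B|$. We have $D\le1$ everywhere and $D=1$ on $\operatorname{supp}\rho$, so $\rho(\mathbb R)=\int D\,d\rho=P_{\mathcal B}(\mathbb R)$. After both measures are normalized, (4) shows that $\rho$ is optimal for $P_{\mathcal B}$. This mixture inherits (6), which contradicts Theorem 1(b). ∎

### B.3 Proof of Theorem 3

(a) Choose $v\in(q,\zeta)$. Fix a coordinate and one of its clusters, with standard normal errors $\xi_1,\dots,\xi_M$, where $M\ge\pi_0N$. The variables $X_i=e^{\xi_i^2/(2v)}$ have a finite $q$-th moment.

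For i.i.d. variables with a finite $q$-th moment, $\Pr(|\bar X-\mathbb EX_1|>1)=o(M^{1-q})$ [24]. Also $e^{t\xi_i}\le e^{vt^2/2}X_i$. Thus the bound in Assumption 1 holds with $\kappa=v/\zeta$ and $A=1+\mathbb EX_1$, outside an event of probability $CN^{1-q}$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the Lévy condition holds with $v_k=1$ outside an event of probability $2e^{-2M\eta^2}$. Take a union bound over at most $T/\pi_0$ clusters and apply Theorem 2. If $\Delta>2R$, the balls in Lemma 1 are disjoint and each has positive mass, which gives equality.

(b) If a coordinate has one atom, then (4) and (5) give
$$
1\ge D(z_i)\ge N^{-1}e^{(z_i-\bar z)^2/(2\zeta)}\quad\text{for all }i.
$$
So $|z_i-\bar z|\le\sqrt{2\zeta\log N}$ for all $i$. Among $\lceil N^\gamma\rceil$ shared coordinates, the largest error is $(1+o_P(1))\sqrt{2(1+\gamma)\log N}$, while all the average errors are uniformly $o_P(1)$. This violates the bound with probability tending to one. ∎

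### B.4 Proof of Theorem 4

*Sufficiency.* Put $\epsilon=\zeta_N-1$, $G=\sum_{k\le K}\pi_k\delta_{\mu_k}$ and $p=G*\phi_1$. For $b=(a,\vartheta)\in\mathbb R^{2K}$ near $b_0=(\pi,\mu)$, define
$$
w_b=\sum_ka_k\delta_{\vartheta_k},\qquad g_{b,\epsilon}=w_b*\phi_{1+\epsilon},\qquad\mathcal L_N(b,\epsilon)=\int\log g_{b,\epsilon}\,dP_N-\sum_ka_k.
$$
Let $D_N(\theta;b,\epsilon)$ be the function (3) for $w_b$ and $P_N$. Stationarity of $\mathcal L_N$ in $b$ means that $D_N(\vartheta_k)=1$ and $D_N'(\vartheta_k)=0$ for all $k$.

The integrands and their derivatives in $(\theta,b,\epsilon)$ are bounded by $Ce^{C|z|}$ on the compact parameter sets involved. So $\mathcal L_N$, $D_N$ and each of their derivatives are uniformly within $O_P(N^{-1/2})=o_P(\epsilon)$ of their expectations [25, Example 19.7].

At $(b_0,0)$, the expected gradient in $b$ vanishes. The expected Hessian is $-\int\nabla_bg\,\nabla_bg^\top/p$, which is invertible because the functions $\phi_1(\cdot-\mu_k)$ and $\phi_1'(\cdot-\mu_k)$ are linearly independent. The contraction principle therefore gives, with probability tending to one, a stationary point
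$$
\hat b=b_0+\epsilon\dot b+o_P(\epsilon),
$$
where $\dot b$ is deterministic.

The expectation of $1-D_N$ is $\phi_{1+\epsilon}*[(g_{b,\epsilon}-p)/g_{b,\epsilon}]$. Hence, in probability in $C^2[-B,B]$,
$$
\frac{1-D_N(\cdot;\hat b,\epsilon)}{\epsilon}\longrightarrow\psi=\phi_1*\frac rp,\qquad r=\lim_{h\downarrow0}\frac{g_{b_0+h\dot b,h}-p}{h}.
$$
By Lemma 2, each difference quotient has $\mathrm{SC}\le2K$. Normalizing the corresponding polynomials and taking a convergent subsequence gives $\mathrm{SC}(r)\le2K$.

Next, $r$ equals $p''/2$ plus a linear combination of the $\phi_1(\cdot-\mu_k)$ and their first derivatives. So $r/p=z^2/2+O(1+|z|)$, and $\psi\to+\infty$ at both ends of the line. By (7), $Z(\psi)\le2K$. Stationarity gives $\psi(\mu_k)=\psi'(\mu_k)=0$, and these zeros exhaust the count. Therefore $\psi''(\mu_k)>0$, and $\psi>0$ away from the $\mu_k$.

With probability tending to one, $1-D_N$ is thus strictly convex near each $\mu_k$, has a double zero at $\hat\vartheta_k$, and is positive elsewhere on $[-B,B]$. Also $\sum_k\hat a_k=\int D_N\,dw_{\hat b}=1$. By (4), $w_{\hat b}$ is optimal.

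Any other optimum is supported on the same $K$ points and has the same values $g_w(z_i)$. It has the same weights, because a nontrivial sum of $K$ real exponentials has fewer than $K$ zeros.

*Necessity.* Suppose $\sqrt N(\zeta_N-1)$ is bounded along a subsequence, and take $G=\delta_0$. When $|\bar z|<B$, (5) shows that a one-atom optimum requires sample variance at most $\zeta_N$. By the central limit theorem, this fails with probability bounded away from zero.

Suppose instead that $\zeta_N\ge1+\epsilon_0$ along a subsequence. Take $G=(\delta_{-a}+\delta_a)/2$ with $0<a<\min\{B,\sqrt{\epsilon_0}\}$. The second derivative of the empirical cumulant generating function converges uniformly on $[-2B,2B]$ to $1+a^2\operatorname{sech}^2(at)<1+\epsilon_0$. By (4) and (5), $\delta_{\bar z}$ is the unique optimum with probability tending to one. ∎

### B.5 Proof of Theorem 5

Let $u_1,u_2,u_3$ be unit vectors at mutual angles $2\pi/3$. Put
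$$
P_r=\frac13\sum_k\mathcal N(ru_k,I),\qquad M(t)=\frac13\sum_ke^{\langle t,u_k\rangle},\qquad s_*=\sup_{t\ne0}\frac{2\log M(t)}{|t|^2}.
$$
Hoeffding's lemma gives $s_*\le1$. In direction $u_1$, the uniform law on the $u_k$ has variance $1/2$ and third moment $1/4$, so $s_*>1/2$. By (5), $\delta_0$ is optimal for $P_r$ exactly when $r\le r_0:=\sqrt{(\zeta-1)/s_*}$.

The optimum $w_r$ is unique, and hence invariant under rotation by $2\pi/3$. Let $r\downarrow r_0$. By Lemma 1 the supports stay bounded, so every weak limit satisfies (4) for $P_{r_0}$. Thus $w_r\to\delta_0$, and the functions $D$ converge locally in $C^2$.

The limiting Hessian at the origin is $\zeta^{-2}r_0^2(1/2-s_*)I$, which is negative definite. For $r$ slightly above $r_0$, a small disc about the origin therefore contains exactly one support point. By symmetry this point is the origin. Since $w_r\ne\delta_0$, the support also contains a rotation orbit of three other points. ∎

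### B.6 Proof of Theorem 6

Take $\zeta=1$ and $R\ge1$. Because $A=1$, $\mu_k$ is the mean of $P_k$. The balls of Lemma 1 are disjoint. Let $w_k$ be the restriction of $w$ to the $k$-th ball, with mass $\omega_k>0$. Put
$$
r_k=g_{w_k}/g_w,\qquad\tilde P_k=r_kP.
$$
The measure $\tilde P_k$ has mass $\int D\,dw_k=\omega_k$.

Write $\Delta_{kl}=|\mu_k-\mu_l|$. Since $\Delta^2/\Lambda$ is large, factors $e^{C\Lambda}$ and $e^{CR\Delta_{kl}}$ can be absorbed into $e^{-c\Delta_{kl}^2}$. The identity $\pi_l\int r_k\,dP_l=\int D_l\,dw_k$ and Lemma 1 give
$$
\int r_k\,dP_l\le e^{-c\Delta_{kl}^2}\ \ (l\ne k),\qquad\int(1-r_k)\,dP_k\le e^{-c\Delta^2}.\tag{9}
$$

Fix $k$, translate so that $\mu_k=0$, and fix a unit vector $u$. Let $M$ and $\tilde M$ be the moment generating functions of $\langle u,z\rangle$ under $P_k$ and $\tilde P_k/\omega_k$. For complex $|s|\le2R$, the $L^2(P_l)$ norm of $e^{s\langle u,z\rangle}$ is at most $e^{2R\Delta_{kl}+4R^2}$. Cauchy–Schwarz and (9) therefore give
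$$
|\omega_k\tilde M(s)-\pi_kM(s)|\le e^{-c\Delta^2}.
$$
Taking $s=0$ bounds $|\omega_k-\pi_k|$. It follows that $|\tilde M-M|\le e^{-c\Delta^2}$ on the disc. By Cauchy's estimate, the mean $\hat\mu$ of $\tilde P_k/\omega_k$ satisfies $|\hat\mu|\le e^{-c\Delta^2}$.

The function $e^{-s\langle u,\hat\mu\rangle}\tilde M(s)-M(s)$ is bounded by $e^{-c\Delta^2}$ on the disc and vanishes to second order at zero. The Schwarz lemma gives, for real $0<|s|\le2R$,
$$
e^{-s\langle u,\hat\mu\rangle}\tilde M(s)\le e^{\kappa s^2/2}+e^{-c\Delta^2}s^2<e^{s^2/2}.
$$
Equivalently, $\int\phi_1(z-\theta)/\phi_1(z-\hat\mu)\,d\tilde P_k<\omega_k$ for every $\theta\ne\hat\mu$ in the $k$-th ball.

If $w_k\ne\omega_k\delta_{\hat\mu}$, integration against $w_k$ gives the first of the two relations
$$
\int\frac{g_{w_k}(z)}{\phi_1(z-\hat\mu)}\,d\tilde P_k<\omega_k^2,\qquad\int\frac{\phi_1(z-\hat\mu)}{g_{w_k}(z)}\,d\tilde P_k=D(\hat\mu)\le1.
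$$
By Cauchy–Schwarz, the product of these integrals is at least $\omega_k^2$. This contradiction shows that $w_k$ is a point mass at $\hat\mu$.

For the last claim, consider a group of size $J$ with standard Gaussian errors $\xi_i\in\mathbb R^T$. A $j\times T$ standard Gaussian matrix has norm above $\sqrt j+\sqrt T+t$ with probability at most $e^{-t^2/2}$. Take $t^2=6j\log(eJ/j)$ and a union bound over all subsets of rows. With probability at least $1-1/J$, for every unit $u$ and every $j$, the $j$-th largest value of $\langle u,\xi_i\rangle^2$ is at most $C(T/j+\log(eJ/j))$. For $v=4C(1+T/\log J)$, this yields
$$
\frac1J\sum_ie^{\langle u,\xi_i\rangle^2/v}\le\frac1J\sum_{j=1}^JJ^{1/(4j)}(eJ/j)^{1/4}=O(1).
$$
The centered empirical law is therefore sub-Gaussian with variance proxy $O(v)$ [26, Sections 2.5–2.6]. A union bound over the groups finishes the proof. ∎

### B.7 Proof of Theorem 7

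Put $\alpha=1/\zeta$. Criterion (4) holds on $\Theta$ for
$$
\hat D(\theta)=\frac1N\sum_i\frac{p_\theta(\mathcal S_i)^\alpha}{\int p_s(\mathcal S_i)^\alpha w(ds)}.
$$
Let $D=\sum_kD_k$ be its expectation with $w$ held fixed, split by cluster.

For fixed $n$, the summands and their $\theta$-derivatives are continuous on the compact set of pairs $(\theta,w)$. They have an integrable envelope $C\exp(C\sum_j|y_j|)$. The uniform law of large numbers gives $\sup_w\|\hat D-D\|_{C^{2K+1}}\to0$ almost surely.

Suppose the theorem fails. Then there are configurations with $n\to\infty$ and $K$ fixed, together with data sets and optimal priors $w$ that violate the conclusion and satisfy $\|\hat D-D\|_{C^{2K+1}}\le1/n$. In case (b), we may also assume $\sqrt n\Delta\to\infty$.

*Localization.* Under cluster $k$,
$$
\mathbb E_k(p_\theta/p_{\mu_k})^a=\Big(\mathbb E_x\exp\frac{a(a-1)(f_\theta-f_{\mu_k})^2}{2\sigma^2}\Big)^n.
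$$
By Assumption 3, this is at most $e^{-c_an|\theta-\mu_k|^2}$ for $0<a<1$, and at most $e^{C_an|\theta-\mu_k|^2}$ for every real $a$.

Put $\ell_\theta=(p_\theta/p_{\mu_k})^\alpha$ and $F=\int\ell_s\,w(ds)$, so that $D_k(\theta)=\pi_k\mathbb E_k[\ell_\theta/F]$. Since $D(\mu_k)\le2$, Jensen's inequality gives $\mathbb E_kF\ge\pi_0/2$. Hence a ball $U$ of radius $C/\sqrt n$ about $\mu_k$ has $w(U)\ge\pi_0/4$.

Now $F^{-1}\le w(U)^{-2}\int_U\ell_s^{-1}w(ds)$, so each moment of $F^{-1}$ is bounded uniformly in $n$. Hölder's inequality, with an exponent in $(1,\zeta)$ on $\ell_\theta$, gives
$$
D_k(\theta)\le Ce^{-cn|\theta-\mu_k|^2}.\tag{10}
$$
A bound of the same form holds for every derivative in the variable $\sqrt n\,\theta$. Indeed, differentiation multiplies $\ell_\theta$ by a polynomial in the rescaled derivatives of $\log p_\theta$. Every finite $L^b$ norm of these derivatives is $O(1+\sqrt n|\theta-\mu_k|)$.

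By (10), all support points of $w$ are within $C/\sqrt n$ of a center. For large $n$, they are therefore interior to $\Theta$.

*Local limit.* Form blocks as in B.2, using $\sqrt n(\mu_k-\mu_l)$. Each block carries mass. In case (b) the blocks are singletons, so $\#w\ge K$. In both cases, therefore, some block $\mathcal B$ has more than $|\mathcal B|$ support points.

Fix $k\in\mathcal B$. Pass to a subsequence on which the Fisher information at $\mu_k$ converges to a matrix $J$, which is positive definite by Assumption 3. Write $\theta=\mu_k+(nJ)^{-1/2}t$. In these coordinates, we may assume that the centers of the block converge to points $t_l$ and that its part of $w$ converges to a nonzero compactly supported measure $\rho$.

Under cluster $l\in\mathcal B$, Taylor expansion and the central limit theorem give, locally uniformly in $t$,
$$
\log(p_\theta/p_{\mu_k})=\langle Z_n,t\rangle-|t|^2/2+o_P(1),\qquad Z_n\Rightarrow\mathcal N(t_l,I).
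$$
The moment bounds above show that the other blocks contribute $o_P(1)$ to $F$. They also give uniform integrability of $\ell_\theta/F$. By (10), clusters outside $\mathcal B$ contribute nothing to $D$ in the limit.

Thus $D$ converges pointwise to the function $D_\infty$ given by (3) for $\rho$ and $\sum_{l\in\mathcal B}\pi_l\mathcal N(t_l,I)$. The derivative bounds and the Arzelà–Ascoli theorem upgrade this to $\hat D\to D_\infty$ locally in $C^{2K+1}$.

In case (a), $1-\hat D$ has at least $2|\mathcal B|+2$ zeros in a bounded interval, counted with multiplicity. By Rolle's theorem, so does $1-D_\infty$. This contradicts Lemma 2.

In case (b), the argument of B.2 shows that $\rho$, once normalized, is optimal for $\mathcal N(0,I)$. By (5) it is $\delta_0$, and $D_\infty(t)=e^{-(\zeta-1)|t|^2/(2\zeta^2)}$. All support points in the block therefore tend to zero, and $\hat D$ is eventually strictly concave near zero. There is only one such point, which is a contradiction. ∎
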